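# Filter Length And The Limits Of Wavelet Shrinkage In Heteroscedastic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the regression model

$$y_i=f_i+\sigma_i z_i,$$

with $n$ independent standard normal errors $z_i$. When the variances are known, wavelet shrinkage comes within a factor $2\log n+1$ of the ideal keep-or-kill risk, although it ignores the correlations between wavelet coefficients. We ask how far any estimator can lower this factor in a periodized Daubechies basis with $N$ taps.

We prove that the best factor is at least $c\log n/(N\log N)$ for every variance profile, with no bounds or smoothness assumed. It is at least $c\log n/N$ if the variances take two values. Conversely, for fixed $N$ and $n\to\infty$, suitable positive periodic profiles allow $2\log n$ to be divided by any number below $N/2+1$. Two alternating variances allow any number below $(N+2)/4$. The largest asymptotic gain is therefore of order $N$ for two-valued profiles, and of order $N$ up to a factor $\log N$ in general. We also find the best factor when the variances are bounded above and below and known only through a slowly converging $L_2$ approximation.

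**Key Words and Phrases:** Filter Length; Heteroscedasticity; Lower Bound; Oracle Inequality; Vanishing Moments; Wavelet Shrinkage.

## 1 Introduction

Let the data be

$$y_i=f_i+\sigma_i z_i,\qquad i=0,\dots,n-1, \tag{1}$$

where $n=2^J\ge2$, the $z_i$ are independent $N(0,1)$, and the $\sigma_i\ge0$ are not all zero. For each vector $\psi$ of an orthonormal wavelet basis, the coefficient $w_\psi=\langle y,\psi\rangle$ has mean $\theta_\psi=\langle f,\psi\rangle$ and variance $\eta_\psi^2=\sum_i\sigma_i^2\psi(i)^2$. An oracle that keeps or kills each coefficient has total risk

$$\mathcal I(f)=\sum_\psi\min(\theta_\psi^2,\eta_\psi^2).$$

With $\bar\sigma^2=n^{-1}\sum\sigma_i^2$, the best possible *oracle factor* is

$$\Lambda_n(\sigma)=\inf_{\hat f}\ \sup_{f\in\mathbb R^n}\frac{E\|\hat f-f\|^2}{\bar\sigma^2+\mathcal I(f)}, \tag{2}$$

where $\hat f$ may depend on $\sigma$. For constant variance, Donoho and Johnstone (1994) proved that $\Lambda_n\sim2\log n$.

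Gao (1997) carried their WaveShrink procedure over to (1), with thresholds proportional to $\eta_\psi$; see also Kovac and Silverman (2000). Gao's risk formula and the univariate bound of Donoho and Johnstone give

$$\Lambda_n(\sigma)\le2\log n+1, \tag{3}$$

using soft thresholds $\eta_\psi\sqrt{2\log n}$. Gao points out that unequal variances make the coefficients dependent, but the procedure uses only the diagonal of their covariance matrix. Our subject is how much this can lose.

The closest earlier result is due to Johnstone and Silverman (1997). They proved (3) for a general Gaussian covariance. Under regularity conditions they also proved the lower bound $(2+o(1))(\bar\tau^2/\bar\sigma^2)\log n$, where $\bar\tau^2$ is the average conditional variance of one coefficient given the rest. This settles the case of a fixed, positive, continuous variance function. For rough profiles it can be arbitrarily weak. If two interleaved instruments have standard deviations $1$ and $\kappa$, then $\bar\tau^2/\bar\sigma^2$ is of order $\kappa^{-2}$. Correlation is known to help in other sparse problems (Hall and Jin, 2010; Jin et al., 2014; Kotekal and Gao, 2023), so one might expect a gain that grows with $\kappa$ without limit.

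We show that the gain is limited by the length of the wavelet filter, whatever the variances are. We also show that a gain proportional to this length occurs for variances bounded above and below, as Gao assumes. We know of no earlier result of either kind.

Section 2 states the lower bound and the examples. Section 3 treats variances known only approximately, and section 4 discusses what remains open. All proofs are in section 5.

## 2 Improving On Wavelet Shrinkage

### 2.1 The Wavelet Transform

Let $h_0,\dots,h_{N-1}$ be a real Daubechies filter with $N=2M$ taps. Its transfer function $m_0(\omega)=2^{-1/2}\sum h_ke^{-ik\omega}$ satisfies

$$|m_0(\omega)|^2=\sum_{k=M}^{2M-1}\binom{2M-1}{k}x^k(1-x)^{2M-1-k},\qquad x=\cos^2(\omega/2). \tag{4}$$

Any choice of phase is allowed, including the Haar, extremal phase and least asymmetric filters.

We regard the sites $0,\dots,n-1$ as a circle and use the periodized transform of full depth. Write $\phi_{jk}$ and $\psi_{jk}$ for the scaling and wavelet vectors, with $j=1$ the *finest* level. The basis consists of the $\psi_{jk}$, $1\le j\le J$, and the constant vector, which we assign to level $J$. We use three standard facts (Daubechies, 1992).

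* Both $\phi_{jk}$ and $\psi_{jk}$ vanish outside their *window*, the arc of length $N2^j$ starting at $2^jk$.
* A vector orthogonal to all scaling vectors of level $j$ is a combination of wavelets of levels at most $j$.
* Before periodization, the wavelets are orthogonal to polynomials of degree less than $M$.

### 2.2 A Lower Bound For All Variances

**Theorem 1** *There is an absolute constant $c>0$ such that, for every Daubechies filter with $N$ taps, every $n=2^J$ and every profile $\sigma$,*

$$\Lambda_n(\sigma)\ge\frac{c\log n}{N\log N}.$$

*If the $\sigma_i$ take at most two values, then $\Lambda_n(\sigma)\ge c\,(\log n)/N$.*

The usual proof of such a bound hides signals in single wavelet coefficients. That fails here, because a few precise observations may reveal any single wavelet. We instead hide combinations of wavelets that vanish at the precise observations. The difficulty is to find such combinations with small ideal risk when the variances can cluster at every scale.

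### 2.3 Examples

**Theorem 2** *Fix a Daubechies filter with $N$ taps.*

*(a) Let $0<g<(N+2)/4$. For every sufficiently large fixed $\kappa$, one of the profiles $(1,\kappa,1,\kappa,\dots)$ and $(\kappa,1,\kappa,1,\dots)$ satisfies*

$$\limsup_{n\to\infty}\frac{\Lambda_n(\sigma)}{2\log n}\le\frac1g. \tag{5}$$

*(b) Let $0<g<N/2+1$. There is a strictly positive periodic profile, not depending on $n$, that satisfies (5).*

Thus any gain below 2 is possible for the Haar wavelet, and any gain below 5 for the wavelet *s8* used in Gao's examples. The reason is that a signal confined to the noisy sites inherits the vanishing moments of the wavelets. This forces it to have many nonzero coefficients, and the oracle pays for each one.

Let $G_N=\limsup_n\sup_\sigma 2\log n/\Lambda_n(\sigma)$, and define $G_N^{(2)}$ in the same way over two-valued profiles. The two theorems give, with an absolute constant $C$,

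$$\frac N2+1\le G_N\le CN\log N,\qquad \frac{N+2}4\le G_N^{(2)}\le CN. \tag{6}$$

We now describe the estimator behind Theorem 2. Suppose $0<C_0\le\sigma_i\le C_1$. Let $\Sigma$ be the covariance matrix of $w$, let $\Omega=\Sigma^{-1}$, and write $\|v\|_\Omega^2=v^\top\Omega v$. For a set $T$ of basis vectors define the seminorm

$$[x]_T=\sup\{v^\top\Omega x:\ \operatorname{supp}v\subset T,\ \|v\|_\Omega\le1\}.$$

Fix a small $\alpha\in(0,1)$ and a large power of two $Q$.

[1] Draw an independent $\zeta\sim N(0,\Sigma)$. Form the independent vectors $w'=w+\alpha\zeta$ and $w''=w-\zeta/\alpha$.

[2] Retain every $\psi$ with $|w'_\psi|>4C_1\sqrt{\log n}$. Let $w^\circ$ be $w'$ with these entries set to zero.

[3] Cut the levels into bands of $Q$ consecutive levels, with a uniform random offset. In a band with coarsest level $j$, cut the circle into arcs of length $\min(n,Q2^j)$, with a uniform random rotation. The basis vectors of one band whose windows start in one arc form a *cell*. Retain every cell $B$ with $[w^\circ]_B>(1+2\alpha)\sqrt{2\log n}$.

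[4] Estimate $\theta_\psi$ by $w''_\psi$ if $\psi$ was retained and by zero otherwise. Invert the transform.

**Remark:** These devices are borrowed. Step [1] is Gaussian sample splitting (Nemirovski, 2000). Step [3] combines block thresholding (Cai, 1999), the chi-square screening of Jin et al. (2014), and shifted grids (Hochbaum and Maass, 1985). Averaging over the randomization does not increase the risk.

## 3 The Oracle Factor With Unknown Variances

Gao (1997) also proposes replacing $\sigma$ by an $L_2$ consistent estimate. For the oracle factor, such accuracy alone is worth no more than knowing the range of $\sigma$.

**Theorem 3** *Fix a Daubechies filter and $0<C_0<C_1$. Let $\tilde\sigma\in[C_0,C_1]^n$ be given, and let $\delta_n\in(0,1]$ satisfy $\log(1/\delta_n)=o(\log n)$. Let $\mathcal U$ be the set of $\sigma\in[C_0,C_1]^n$ with $n^{-1}\|\sigma-\tilde\sigma\|^2\le\delta_n$. Then*

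$$\inf_{\hat f}\ \sup_{\sigma\in\mathcal U}\ \sup_f\frac{E\|\hat f-f\|^2}{\bar\sigma^2+\mathcal I(f)}=(2+o(1))\frac{C_1^2}{C_0^2}\log n,$$

*where $\hat f$ may depend on $\mathcal U$ but not on $\sigma$.*

## 4 Conclusions and Discussions

For a fixed Daubechies wavelet and known variances, WaveShrink has the optimal oracle factor up to a constant, uniformly over all variance profiles. That constant must grow at least linearly with the filter length, and it grows no faster than $N\log N$. We have not determined whether the factor $\log N$ in (6) is needed.

Theorem 1 holds at every dyadic sample size. Theorem 2 is asymptotic, and its proof does not quantify the variance ratio or sample size required. All the results concern the oracle factor (2). They do not say that a logarithm is needed in the minimax rate over a fixed Besov ball.

## 5 Technical Details

Put $L=\log n$, $a_i=\sigma_i^2$, and $V(A)=\sum_{i\in A}a_i$. We call $V(A)$ the *mass* of $A$. For an arc $A$, let $3A$ be the concentric arc of three times the length. For vectors that vanish wherever $a_i=0$, let $\|u\|_\sigma^2=\sum u_i^2/a_i$. Finally, put $S(u)=\{\psi:\langle u,\psi\rangle\ne0\}$ and $\eta^2(S)=\sum_{\psi\in S}\eta_\psi^2$. Since $\sum_\psi\psi(i)^2=1$,

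$$\eta^2(S)\le V(A)\quad\text{if every }\psi\in S\text{ is supported in }A. \tag{7}$$

In sections 5.1 and 5.2, the constants $c,C$ are absolute.

### 5.1 Bounds On The Basis Vectors

Let $\Delta$ denote the cyclic first difference.

**Lemma 1** *If $v$ is $\phi_{jk}$ or $\psi_{jk}$, then $\|v\|_\infty\le40\cdot2^{-j/2}$ and $\|\Delta v\|^2\le C2^{-j/2}$.*

*Proof.* The Haar case is immediate, so let $M\ge2$. For $x\le1/2$, (4) gives $|m_0|^2\le x\{4x(1-x)\}^{M-1}$. Together with $|m_0|\le1$, this yields

$$|m_0(\pi-t)|\le\tfrac t2\sin t\quad(0\le t\le\pi/2),\qquad |m_0(\omega)|^2\le2\cos^2(\omega/2). \tag{8}$$

On $2\pi$-periodic functions define $(\mathcal Tu)(\omega)=\sum_{2\omega'\equiv\omega}|m_0(\omega')|u(\omega')$. Take $u(\omega)=1+6|\omega|$ on $[-\pi,\pi]$. Since $y\sin y<1.82$ on $[0,\pi]$, for $0\le t\le\pi/2$ we have

$$(\mathcal Tu)(2t)\le1+6t+\tfrac t2\{1+6(\pi-t)\}\sin t\le1+12t=u(2t).$$

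By symmetry $\mathcal Tu\le u$ everywhere, so $\mathcal T^j1\le u<20$.

The Fourier transforms satisfy

$$|\hat\phi_{jk}(\omega)|=2^{j/2}\prod_{l=0}^{j-1}|m_0(2^l\omega)|,\qquad|\hat\psi_{jk}|\le\sqrt2\,|\hat\phi_{j-1,0}|.$$

Group the $n$ Fourier frequencies by the value of $2^j\omega$. The bound on $\mathcal T^j1$ shows that $|\hat\phi_{jk}|$ has average at most $20\cdot2^{-j/2}$. Hence $|\hat v|$ has average at most $40\cdot2^{-j/2}$, and Fourier inversion gives the first claim.

The second bound in (8) and the product formula for cosines give $|\hat\phi_{jk}(\omega)|\le1/|\sin(\omega/2)|$. Thus $|1-e^{i\omega}|^2|\hat v|^2\le C|\hat v|$, and Parseval's identity gives the second claim. ∎

### 5.2 Proof of Theorem 1

The minimax risk over $\mathbb R^n$ is $\sum a_i$, and the denominator in (2) is at most $2\sum a_i$. So $\Lambda_n\ge1/2$. We may therefore assume that $N\le L$ and that $n$ exceeds a large absolute constant.

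The first lemma uses the sparse three-point prior of Donoho and Johnstone (1994).

**Lemma 2** *Suppose that $u_1,u_2,\dots$ have disjoint supports and satisfy*

$$\|u_l\|_\sigma=1,\qquad\mathcal I(\sqrt L\,u_l)\le G\|u_l\|^2,\qquad\sum_l\|u_l\|^2\ge\sqrt n\,\bar\sigma^2.$$

*Then $\Lambda_n\ge L/\{8(1+G)\}$.*

*Proof.* Let $p=n^{-1/2}$ and $f=\sqrt L\sum\varepsilon_lu_l$. The $\varepsilon_l$ are independent, equal to $\pm1$ with probability $p/2$ each and to $0$ otherwise.

The statistic $\sum_iu_l(i)y_i/a_i\sim N(\sqrt L\varepsilon_l,1)$ is sufficient for $\varepsilon_l$. For $x\le\sqrt L$, the normal density satisfies $(p/2)\varphi(x-\sqrt L)\le(1-p)\varphi(x)$. Since $e^2+(e-1)^2\ge1/2$ for all real $e$, every estimate of $\varepsilon_l$ has Bayes risk at least $p/8$. The $u_l$ are orthogonal, so the Bayes risk for $f$ is at least $(pL/8)\sum\|u_l\|^2$.

Fix $\psi$ and put $x_l=\sqrt L\langle u_l,\psi\rangle$. Then

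$$\min(\theta_\psi^2,\eta_\psi^2)\le\eta_\psi^2\sum_{|x_l|>\eta_\psi}|\varepsilon_l|+\Big(\sum_{|x_l|\le\eta_\psi}\varepsilon_lx_l\Big)^2.$$

Hence $E\,\mathcal I(f)\le p\sum\mathcal I(\sqrt Lu_l)$. The denominator in (2) therefore has prior mean at most $p(1+G)\sum\|u_l\|^2$. ∎

Let $\nu$ be the power of two in $[32N,64N)$.

**Lemma 3** *Suppose an arc $A$ with $|A|\le n/3$ contains $\nu$ sites of variance at least $a>0$. There is a vector $u$ supported on these sites, with $\|u\|_\sigma=1$ and $\|u\|^2\ge a$, such that every window in $S(u)$ has length at most $|A|/8$. In particular, $\mathcal I(\sqrt Lu)\le V(3A)$.*

*Proof.* Choose $j$ with $|A|/16<N2^j\le|A|/8$. At most $17N+1<\nu$ scaling vectors of level $j$ meet $A$. Some nonzero vector on the given sites is orthogonal to all of them. Normalize it and apply (7). ∎

Set

$$q=1+\log_2\nu,\qquad R=\nu^3,\qquad b=10\nu q,\qquad W=b^{s_*},$$

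where $s_*$ is the least integer with $b^{s_*}\ge L$. Both $R$ and $W$ are at most $CL^3$. Cut the circle into *blocks* of $R$ consecutive sites.

Put $\gamma=2$ if the profile takes at most two values, and $\gamma=q$ otherwise. Call $u$ *cheap* if $\|u\|_\sigma=1$ and $\mathcal I(\sqrt Lu)\le C_*\nu\gamma\|u\|^2$, where $C_*$ is a sufficiently large absolute constant.

**Lemma 4** *Let $B$ be a block with $V(B)\ge v>0$ and $V(3B)\le6v$. At least one of the following holds.*

*(i) There is a cheap $u$, supported within $2R$ of $B$, with $\|u\|^2\ge v/(4R)$.*

*(ii) For some $r\in\{1,2,4,\dots,\nu\}$, the block has $r$ sites of variance at least $v/(2\gamma r)$.*

*Proof.* First take a general profile. Rank the sites by variance, breaking ties in a fixed way. For a dyadic subarc $A\subset B$ with $|A|\ge2\nu$, let $a(A)$ be its $\nu$-th largest variance. If some $A$ satisfies

$$a(A)\ge\frac{V(3A)}{216\,\nu q}+\frac v{4R},$$

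then Lemma 3 gives (i). Suppose none does.

When two halves are merged into $A$, exactly $\nu$ sites drop out of the top $\nu$, each with variance at most $a(A)$. There are fewer than $R/\nu$ arcs $A$, of at most $3q$ different lengths. For each length, $\sum V(3A)\le18v$. The sites outside the top $\nu$ of $B$ therefore have mass at most

$$\nu\sum_Aa(A)\le v/4+v/4.$$

If $a_{(r)}$ is the $r$-th largest variance in $B$, it follows that

$$v/2\le\sum_{k\le\nu}a_{(k)}\le\sum_{r=1,2,4,\dots,\nu}r\,a_{(r)}.$$

The last sum has $q$ terms, so (ii) holds.

Now let the variances take the values $a_+\ge a_-$. If $Ra_-\ge v/2$, cut $B$ into arcs of length $\nu$. One of them has $V(3A)\le18v\nu/R\le36\nu a_-$, and Lemma 3 gives (i).

Otherwise, the number $r$ of sites in $B$ with variance $a_+$ satisfies $ra_+\ge v/2$. If $r<\nu$, rounding $r$ down to a power of two gives (ii). If $r\ge\nu$, some arc $A\subset B$ of length at most $2\nu R/r$ contains $\nu$ such sites. As long as $3A$ contains at least $7\nu$ sites of variance $a_+$, replace $A$ by an arc in $3A$ of length $\lfloor|A|/2\rfloor$ containing $\nu$ of them. This process stops within distance $2R$ of $B$. At that point

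$$V(3A)\le7\nu a_++6\nu Ra_-/r\le13\nu a_+.$$

Since $a_+\ge v/(2R)$, Lemma 3 gives (i). ∎

Let $d$ be the distance between blocks, measured in blocks. Call $B_*$ a *peak* if

$$V(B)\le2^{d(B,B_*)/(10W)}\,V(B_*)\quad\text{for all blocks }B.$$

Its *region* $U$ consists of the blocks within distance $10W$. Each of them has mass at most $2V(B_*)$.

**Lemma 5** *The region of every peak $B_*$ supports a cheap $u$ with $\|u\|^2\ge V(B_*)/(4RW)$.*

*Proof.* For $0\le s\le s_*$ put $v_s=2^{s-s_*}V(B_*)$, so that $v_s\ge V(B_*)/W$. An *$s$-arc* is a union $A$ of $b^s$ consecutive blocks with $3A\subset U$. It is *crowded* if there is a $v\ge v_s$ such that:

* at least $\nu q$ blocks of $A$ have mass at least $v$;
* every block of $3A$ has mass at most $2v$.

Let $s_1\ge1$ be the least $s$ for which a crowded $s$-arc exists. Put $s_1=s_*+1$ if there is none.

*Step 1: mass is sparse below scale $s_1$.* We claim that if $s<s_1$, $A$ is an $s$-arc, and all blocks of $3A$ have mass at most $\mu$, then

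$$b^{-s}V(A)\le(3/4)^s\mu+2v_s. \tag{9}$$

This is clear if $s=0$ or $\mu\le2v_s$. Otherwise, since $A$ is not crowded, fewer than $\nu q$ of its blocks have mass at least $\mu/2$. Split $A$ into $b$ arcs of order $s-1$. All but $3\nu q+2\le b/2$ of them have their triple inside $A$ and free of those blocks. Apply the induction hypothesis with $\mu/2$ to these arcs and with $\mu$ to the others. Averaging gives (9).

*Step 2: the cost of one block.* There are two cases.

* If $s_1\le s_*$, take a crowded $s_1$-arc $A_*$ with its value $v$, and put $\ell_*=|A_*|/8$.
* Otherwise put $A_*=B_*$, $v=V(B_*)$ and $\ell_*=RW$.

In both cases $\sum_{s<s_1}v_s\le2v$. Also, every block within $3\ell_*$ sites of $A_*$ lies in $U$ and has mass at most $2v$.

For a block $B\subset A_*$, let $S_B$ be the set of wavelets whose window meets $B$ and has length at most $\ell_*$. We claim that

$$\eta^2(S_B)\le Cv. \tag{10}$$

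Windows of length at most $R$ contribute at most $6v$, by (7). For a window of length $\ell=N2^j\in(R,\ell_*]$, choose $s$ with $b^s\le\ell/R<b^{s+1}$. Then $s<s_1$. Cover the window by $s$-arcs of total length at most $3\ell$, whose triples lie within $3\ell$ of $B$. By (9) and Lemma 1,

$$\eta_\psi^2\le1600\cdot2^{-j}\,\frac{3\ell}R\{2(3/4)^sv+2v_s\}\le\frac{CN}R\{(3/4)^sv+v_s\}.$$

At most $2N+1$ windows of each such level meet $B$, and each $s$ corresponds to at most $1+\log_2b$ levels. The total is at most $CN^2(\log b)v/R\le Cv$. This proves (10).

*Step 3: construction of $u$.* Apply Lemma 4 to the blocks of $A_*$ with mass at least $v$. If (i) ever holds, we are done. Assume that (ii) holds for all of them.

Suppose $s_1\le s_*$. There are at least $\nu q$ such blocks, so $\nu$ of them share the same $r$. Any $\nu/r$ of these contain $\nu$ sites of variance at least $v/(2\gamma r)$. Apply Lemma 3 to those sites and the arc $A_*$. By (10),

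$$\|u\|^2\ge\frac v{2\gamma r},\qquad\mathcal I(\sqrt Lu)\le\eta^2(S(u))\le C\frac\nu r\,v.$$

So $u$ is cheap.

Suppose instead that no arc is crowded. Take $x\in B_*$ with $a_x\ge v/(2\gamma\nu)$, and let $u$ equal $\sigma_x$ at $x$ and zero elsewhere. At most $N+1$ basis vectors of each level are nonzero at $x$. By (10) and Lemma 1,

$$\mathcal I(\sqrt Lu)\le Cv+CLa_xN\sum_{j:\,N2^j>RW}2^{-j}\le Cv+\frac{CLN^2}{RW}a_x\le Cv.$$

Again $u$ is cheap. In both cases $\|u\|^2\ge v/(2q\nu)\ge V(B_*)/(4RW)$. ∎

We can now finish the proof. For any block $B$, a block $B_*$ maximizing $V(B_*)2^{-d(B,B_*)/(10W)}$ is a peak, by the triangle inequality. The maximum is at least $V(B)$. Summing over $B$ gives

$$n\bar\sigma^2\le CW\sum_{\text{peaks}}V(B_*).$$

Select peaks with disjoint regions greedily, in decreasing order of mass. Each choice excludes at most $41W$ peaks, so the selected peaks have total mass at least $cn\bar\sigma^2/W^2$. Lemma 5 supplies disjointly supported cheap vectors with

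$$\sum\|u_l\|^2\ge\frac{cn\bar\sigma^2}{RW^3}\ge\sqrt n\,\bar\sigma^2.$$

Lemma 2 gives $\Lambda_n\ge cL/(\nu\gamma)$, which proves both statements. ∎

### 5.3 Proof of Theorem 2

We first prove that our profiles satisfy

$$g\|f\|^2\le\|f\|_\sigma^2\;\eta^2(S(f))\qquad\text{for all }f\in\mathbb R^n. \tag{11}$$

We then show that (11) implies (5).

Fix $P=2^p$ with $p\ge1$. For a residue $u$ modulo $P$, write $e_u(v)=\sum_{i\equiv u}v(i)^2$.

**Lemma 6** *Let $F\ne0$ be a finite combination of wavelets on $\mathbb Z$ that vanishes outside the residue class $u$. Then*

$$\sum_{\psi\in S(F)}e_u(\psi)\ge(M+1)\{1-e_u(\phi_{p0})\}.$$

*If $p=1$, then $S(F)$ contains a wavelet of level 1.*

*Proof.* The sequence $m\mapsto F(u+Pm)$ has $M$ vanishing moments. Let $\psi$ be one of the $P-1$ wavelets $\psi_{jk}$ with $j\le p$ and $0\le k<2^{p-j}$, and suppose $e_u(\psi)>0$. The sequence

$$l\mapsto\langle F,\psi(\cdot-Pl)\rangle=\sum_mF(u+Pm)\,\psi(u+P(m-l))$$

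is a convolution of two nonzero finitely supported sequences. It is therefore nonzero, and it inherits the $M$ vanishing moments. Since Vandermonde matrices are invertible, it has at least $M+1$ nonzero terms.

The translates by $P\mathbb Z$ of these $P-1$ wavelets and of $\phi_{p0}$ form an orthonormal basis of $\ell_2(\mathbb Z)$. Summing their squares at the site $u$ gives $\sum_\psi e_u(\psi)=1-e_u(\phi_{p0})$. This proves the inequality.

Finally, the even entries of $\psi_{10}$ sum to $\pm2^{-1/2}$ and the odd entries to $\mp2^{-1/2}$. So for $p=1$ we have $e_u(\psi_{10})>0$ for both residues. ∎

Give the $P$ residue classes the variances $1,K,\dots,K^{P-1}$.

* For part (a), take $P=2$ and $K=\kappa^2$. Put the variance $K$ on a class $u$ with $e_u(\phi_{10})\le1/2$.
* For part (b), note that $e_u(\phi_{p0})\le1600N/P$ by Lemma 1. Take $P$ so large that $(M+1)\{1-e_u(\phi_{p0})\}>g$ for every $u$.

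**Lemma 7** *In either case, (11) holds whenever $K$ and $n$ are both sufficiently large.*

*Proof.* Otherwise there are sequences $K\to\infty$, $n\to\infty$ and unit vectors $f$ with $\|f\|_\sigma^2\,\eta^2(S(f))<g$. Along a subsequence, $e_u(f)\ge1/P$ for a fixed class $u$. Rescale the variances so that this class has variance 1. The product is unchanged.

By the Cauchy–Schwarz inequality, $\sum a_if_i^2\le\eta^2(S(f))$. So both factors in the product are at least $1/P$, and hence both are at most $gP$. Every other class has variance at least $K$ or at most $1/K$. Therefore $e_u(f)\to1$, and

$$\sum_{\psi\in S(f)}e_u(\psi)\le\eta^2(S(f))\le g+o(1). \tag{12}$$

The norms of the restrictions of $\psi$ to adjacent classes differ by at most $\|\Delta\psi\|$. By Lemma 1, $e_u(\psi)\to1/P$ as the level grows. At bounded levels, $e_u(\psi)$ takes finitely many values. Thus its nonzero values are bounded away from zero.

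Write $f=f_1+f_2$, where $f_2$ collects the terms with $e_u(\psi)=0$. Since $f_2$ vanishes on class $u$,

$$\|f_2\|^2=\langle f,f_2\rangle\le\{1-e_u(f)\}^{1/2}\|f_2\|,$$

and so $\|f_2\|\to0$. By (12), $f_1$ has a bounded number of terms.

Pass to a subsequence on which the number of terms is fixed, their coefficients converge, and each level is constant or tends to infinity. Let $j_0\ge p$ bound the constant levels. For terms at these levels, we may also assume that positions are constant modulo $2^{j_0}$, and that relative positions are constant or diverge. These terms then form groups of fixed shape that move apart.

The terms whose level tends to infinity converge to zero uniformly, and their first differences converge to zero in norm. But $\|\Delta f_1\|^2\to2$, because $f_1$ concentrates on one residue class. Hence some group has a nonzero limit $F$, after translation by multiples of $2^{j_0}$.

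This $F$ is a finite combination of wavelets on $\mathbb Z$. It is the pointwise limit of the translated $f_1$, so it vanishes outside class $u$. Lemma 6 and (12) give

$$(M+1)\{1-e_u(\phi_{p0})\}\le g.$$

This is a contradiction in case (b), and in case (a) when $u$ is the noisier class. If $u$ is the quieter class in case (a), Lemma 6 shows that $S(f)$ eventually contains a wavelet of level 1. That wavelet has positive energy on the noisier class, so its rescaled variance tends to infinity. This contradicts (12). ∎

The next lemma completes the proof of Theorem 2.

**Lemma 8** *Fix the filter and $0<C_0\le C_1$. If $C_0\le\sigma_i\le C_1$ and (11) holds for all large $n$, then (5) holds.*

*Proof.* We use the estimator of section 2.3. Constants $C$ may now depend on the filter, $C_0$ and $C_1$. Constants $C'$ may also depend on $\alpha$ and $Q$. Write $\mathcal I=\mathcal I(f)$ and $S=\{\psi:|\theta_\psi|>\eta_\psi\}$. Then $\mathcal I=\eta^2(S)+\|\theta_{S^c}\|^2$ and $|S|\le C\mathcal I$.

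*The partition.* Cells have at most $Q2^Q$ elements. Suppose $\psi$ and $\psi'$ have levels $j$ and $j+k$. Then $\Omega_{\psi\psi'}=\sum_i\psi(i)\psi'(i)/a_i$ vanishes unless their windows meet. For given $\psi$ and $k\ge0$, this leaves at most $C$ choices of $\psi'$. For each choice, Lemma 1 gives

$$|\Omega_{\psi\psi'}|\le C_0^{-2}\|\psi\|_1\|\psi'\|_\infty\le C2^{-k/2},$$

and the two vectors fall in different cells with probability at most $(k+N)/Q$.

Let $T$ range over the intersections of $S$ with the cells. Put $\chi(T)=\sum_{\psi\in T,\ \psi'\in S\setminus T}|\Omega_{\psi\psi'}|$. Charging each pair to its finer member gives

$$E\sum_T\chi(T)\le C|S|/Q. \tag{13}$$

*The residual.* Let $\xi=w'-\theta$ and $r=w^\circ-\xi$. Thus $r_\psi=-\xi_\psi$ if $\psi$ is retained in step [2], and $r_\psi=\theta_\psi$ otherwise. In both cases $|r_\psi|\le4C_1\sqrt L+|\xi_\psi|$. For large $n$, step [2] retains a given $\psi\notin S$ with probability at most $n^{-3}$. Consequently,

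$$E\|r\|_\infty^2\le CL,\qquad E\|r_{S^c}\|^2\le1+\mathcal I,\qquad E\|r\|^2\le CL(1+\mathcal I). \tag{14}$$

For a fixed set $B$, the variable $[\xi]_B^2/(1+\alpha^2)$ is chi-square with $|B|$ degrees of freedom. Also $[x]_B\le C_1\|(\Omega x)_B\|$, so $\sum_B[x]_B^2\le C\|x\|^2$ over any disjoint family.

*Retained coefficients.* A cell retained in step [3] satisfies $[\xi]_B>(1+\alpha)\sqrt{2L}$ or $[r]_B>\alpha\sqrt{2L}$. The expected number of cells of the first kind tends to zero, because $(1+\alpha)^2>1+\alpha^2$ and cell sizes are bounded. By (14), the expected number of the second kind is at most $C'(1+\mathcal I)$. Step [2] retains at most $|S|+1$ coefficients on average. Since $w''$ is independent of the selection, the retained coefficients contribute at most $C'(1+\mathcal I)$ to the risk.

*Discarded coefficients.* Those outside $S$ contribute at most $\mathcal I$. Consider a cell $B$ not retained in step [3], and put $T=S\cap B$. Its discarded coefficients in $S$ contribute at most $\|r_T\|^2$. Let $\tau=(1+2\alpha)\sqrt{2L}$, so that $[w^\circ]_T\le[w^\circ]_B\le\tau$. Since $r_T=w^\circ-\xi-r_{S^c}-r_{S\setminus T}$,

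$$\|r_T\|_\Omega^2\le\|r_T\|_\Omega\big(\tau+[\xi]_T+[r_{S^c}]_T\big)+\|r\|_\infty^2\chi(T).$$

An inequality $x^2\le xy+z$ implies $x^2\le y^2+2z$. Therefore

$$\|r_T\|_\Omega^2\le(1+\alpha)\tau^2+C'\big([\xi]_T^2+[r_{S^c}]_T^2\big)+2\|r\|_\infty^2\chi(T).$$

By (11) and the upper bound on the variances,

$$\|r_T\|^2\le\min\{\eta^2(T)/g,\ C_1^2\}\,\|r_T\|_\Omega^2.$$

Use the first entry of this minimum for the term in $\tau^2$, and the second for the other terms. Sum over cells and apply (13) and (14), noting that $r$ is independent of the partition. Adding all contributions gives

$$E\|\hat f-f\|^2\le\Big\{\frac{2(1+\alpha)(1+2\alpha)^2}{g}+\frac CQ\Big\}L\,\mathcal I+C'(1+\mathcal I).$$

Since $\bar\sigma^2\ge C_0^2$, the result follows by letting $n\to\infty$, then $Q\to\infty$ and $\alpha\to0$. ∎

### 5.4 Proof of Theorem 3

Put $\kappa=C_1/C_0$. Soft thresholding at $\lambda$ of an $N(\theta,\eta^2)$ variable has risk at most $\min\{\lambda^2+\eta^2,\ \theta^2+E(\eta|z|-\lambda)_+^2\}$ (Donoho and Johnstone, 1994). For $\lambda=C_1\sqrt{2L}$ and $\eta\le C_1$, the last expectation is at most $C_1^2/n$. Summing over coefficients gives the upper bound $\kappa^2(2L+1)$.

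For the lower bound, choose

$$k=\Big\lfloor\frac{\delta_nn}{N(1+C_1^2)}\Big\rfloor=n^{1-o(1)}$$

disjoint arcs of $N$ sites, each supporting a wavelet $\psi$ of level 1. Outside these arcs, set $f=0$ and $\sigma=\tilde\sigma$. Fix $\epsilon\in(0,1)$ and let $t^2=2(1-\epsilon)C_1^2L$. Make each arc *active* independently with probability $L/k$. On an active arc put $(f,\sigma)=(t\psi,C_0)$, and on any other put $(f,\sigma)=(0,C_1)$. Every resulting profile lies in $\mathcal U$.

On an arc $A$, the likelihood ratio of active to inactive is at most $\kappa^N\exp\{\|y_A\|^2/(2C_1^2)\}$. When the arc is active, this bound is $n^{1-\epsilon+o_P(1)}$. The prior odds are $n^{-1+o(1)}$, so the posterior probability of activity then tends to zero in probability. The total Bayes risk is therefore at least $(1-o(1))Lt^2$.

The prior mean of $\bar\sigma^2+\mathcal I(f)$ is at most $C_1^2+LC_0^2$. The minimax ratio is thus at least $\{2(1-\epsilon)\kappa^2-o(1)\}L$. Let $\epsilon\to0$. ∎
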